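\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
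\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Posterior Consistency for\\ Bayesian Factor Models in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian factor model with many variables, flat priors on the loadings can distort the scale of the factors, but the posterior still finds their directions. \citet{ma2022} made this precise in two consistency theorems, one for the basic model and one for a sparse model. We derive both, under the same assumptions, from a single finite-sample bound on the posterior density. The bound follows from the Cauchy--Schwarz inequality and from Jensen's inequality applied to a shifted Gaussian matrix. It needs neither a covering of the Stiefel manifold nor the volume of any neighborhood in it. The same proof lets the sample size $n$ depend arbitrarily on the dimension. As a result, the loadings of the $\sqrt n$-orthonormal factor model are consistent however slowly or quickly $n$ diverges.
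\end{abstract}

\section{Introduction}

Factor models explain the dependence among thousands of measurements, such as gene expression levels or asset returns, by a handful of unobserved variables. With $n$ observations of dimension $G$ stored as the columns of a matrix $\bY$, the model is
\begin{equation}\label{model}
\bY_{\cdot i}\mid \bB,\bOmega,\bSigma\ \stackrel{ind}{\sim}\ \mathcal N_G(\bB\bOmega_{\cdot i},\bSigma),\qquad i=1,\dots,n,
\end{equation}
where $\bB$ is the $G\times K$ loading matrix, $\bOmega$ is the $K\times n$ factor matrix, and $\bSigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_G^2)$. The number of factors $K$ is fixed throughout.

Much of the Bayesian theory for large $G$ concerns the covariance matrix of the observations. \citet{pati2014} and \citet{ohn2024} obtained contraction rates under sparsity priors, and \citet{kim2026} did so under a prior on the eigenstructure. \citet{ma2022} asked what happens when the free loadings receive independent diffuse priors, as in the spike-and-slab framework of \citet{rockova2016}. They found that normal factors can then lead to badly inflated loadings, and they proposed instead to take $\bOmega/\sqrt n$ uniform among matrices with orthonormal rows. Their main result, on which this proposal rests, is that the posterior recovers the row space of $\bOmega$ as $G\to\infty$ with $n$ fixed (their Theorem~5.2). Under a generalized lower triangular sparsity pattern, it recovers the span of the first $k$ rows for every $k$ (their Theorem~5.3).\footnote{Numbering, and our description of the proofs, refer to the version arXiv:2006.01055.}

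The only earlier proof of these theorems known to us is the original one. It begins with noiseless data and compares the posterior mass outside one neighborhood of the truth with the mass inside a smaller one. It next establishes a uniform strong law on the Stiefel manifold, using Lipschitz estimates and a finite cover, and then repeats the comparison with noise. The sparse model requires a further noiseless lemma, with one radius for each $k$. Both the cover and the volumes of the neighborhoods depend on $n$.

A one-factor example shows how to avoid these steps. Let $\bSigma=\bI_G$, let $\bb\in\mathbb R^G$ and $\bomega\in\mathbb R^n$ be the true loadings and factors, and suppose their entries are of constant order. The direction $\bv$ of the factor vector has posterior density proportional to $\exp(\bv^T\bY^T\bY\bv/2)$, where
\[
\bY^T\bY=\|\bb\|^2\bomega\bomega^T+G\,\bI_n+\bE
\]
and $\bE$ has mean zero. The first term, of order $nG$, is the signal. The second contributes the same amount for every unit vector $\bv$. The third contributes at most $\|\bE\|_F$, which is of order $n\sqrt G$, so uniformity in $\bv$ is automatic. It remains to bound the normalizing constant. For this we write a uniform direction as that of a Gaussian vector and shift the vector by $t\bomega$. On the log scale, the shift costs order $nt^2$ and leaves a misfit of order $nG/t^2$. With $t^2=\sqrt G$, both are negligible beside the signal.

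In this article we turn this calculation into one inequality for the general model (Lemma~\ref{lem}). Besides being short, the resulting proof has two advantages:
\begin{enumerate}[label=(\alph*)]
\item It treats the basic and sparse models together, and it works with noisy data from the start.
\item It applies unchanged to any sequence of sample sizes $n=n_G$. Consistency of the loadings requires $n\to\infty$, and \citet{ma2022} argue for it when $G\gg n$ by an approximation based on their fixed-$n$ theorems. We obtain it with no condition relating $n$ to $G$.
\end{enumerate}

The ingredients are not new. The factorization of the posterior in Section~\ref{sec:post} is due to \citet{ma2022}. Passing to the $n\times n$ Gram matrix, where the noise averages to a multiple of the identity, is the idea behind the asymptotic principal components of \citet{connor1986}; see \citet{bernstein2026} for a recent use. Bounding a posterior denominator by Jensen's inequality is standard \citep[Lemma~8.1]{ghosal2000}, and shifting a Gaussian to handle a scale-invariant loss is the device in the PAC-Bayes margin bound of \citet{langford2002}. Almost sure convergence comes from Cantelli's fourth-moment argument. The one-factor posterior above is a Bingham distribution, whose concentration was studied by \citet{chaudhuri2013} through the areas of spherical caps.

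Section~2 specifies the priors and computes the posterior. Section~3 states the density bound and the consistency theorems, and Section~4 comments on their scope. All proofs are in the Appendix.

\section{Bayesian factor model and its posterior}

\textbf{Notations:} For a matrix $\bM$, we write $\bM_{j\cdot}$ for its $j$-th row as a column vector, $\bM_{1:k}$ for its first $k$ rows, $\lambda_k(\bM)$ for its $k$-th largest singular value, and $\|\bM\|_F$ for its Frobenius norm. The Stiefel manifold $St(K,n)$ consists of the $K\times n$ matrices with orthonormal rows, and $m_n$ is its uniform probability measure. Gram--Schmidt orthogonalization writes a $K\times n$ matrix of rank $K$ as $\bOmega=\bL(\bOmega)\bV(\bOmega)$, where $\bL=\bL(\bOmega)$ is lower triangular with positive diagonal and $\bV=\bV(\bOmega)\in St(K,n)$. If $\bL_k$ is the leading $k\times k$ block of $\bL$, then $\bOmega_{1:k}=\bL_k\bV_{1:k}$. Hence $\bP_k=\bV_{1:k}^T\bV_{1:k}$ is the projection onto the span of the first $k$ rows of $\bOmega$. A subscript $0$ marks true values.

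\subsection{Prior settings}

As in Section~5 of \citet{ma2022}, both $\bSigma$ and the sparsity pattern of $\bB$ are known. For each $j$ we are given $k_j\in\{1,\dots,K\}$. The first $k_j$ entries of $\bB_{j\cdot}$, denoted by $\bbeta_j$, have a flat prior, and the other entries are zero. Put $J_k=\{j\le G:k_j=k\}$. The \emph{basic model} has $k_j=K$ for all $j$. In the \emph{sparse model} the $k_j$ vary, and sorting the rows by $k_j$ gives the generalized lower triangular pattern. The order of the rows does not affect the posterior of $\bOmega$, so we leave them unsorted.

The prior on $\bOmega$ is carried by matrices of rank $K$ and is invariant under $\bOmega\mapsto\bOmega\bR$ for every orthogonal $\bR$. It may be proper or only $\sigma$-finite. Since this map sends $(\bL,\bV)$ to $(\bL,\bV\bR)$, averaging over a Haar distributed $\bR$ shows that the prior has the form $p(d\bL)\,m_n(d\bV)$. In particular, $\bV(\bW)\sim m_n$ when $\bW$ has independent standard normal entries. The \emph{$\sqrt n$-orthonormal factor model} is the case $\bL=\sqrt n\,\bI_K$.

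\subsection{Factorization of the posterior}\label{sec:post}

Let $\bu_j=\bL_{k_j}^T\bbeta_j$, so that row $j$ of $\bB\bL$ is $\bu_j$ followed by zeros. Then $d\bbeta_j=d\bu_j/\det\bL_{k_j}$, and by Pythagoras' theorem
\[
\|\bY_{j\cdot}-\bOmega^T\bB_{j\cdot}\|^2
=\|(\bI_n-\bP_{k_j})\bY_{j\cdot}\|^2+\|\bu_j-\bV_{1:k_j}\bY_{j\cdot}\|^2 .
\]
The posterior is therefore the product of the measure $\prod_j(\det\bL_{k_j})^{-1}p(d\bL)$ and a probability distribution for $(\bV,\bu_1,\dots,\bu_G)$. With $\bz_j=\bY_{j\cdot}/\sigma_j$, this distribution is given by
\begin{align}
\pi(\bV\mid\bY)&\propto\exp\Big(-\frac12\sum_{j=1}^G\|(\bI_n-\bP_{k_j})\bz_j\|^2\Big),\label{postV}\\
\bu_j\mid\bV,\bY&\stackrel{ind}{\sim}\mathcal N_{k_j}\big(\bV_{1:k_j}\bY_{j\cdot},\ \sigma_j^2\bI_{k_j}\big),\label{postU}
\end{align}
where $\pi(\bV\mid\bY)$ is a density with respect to $m_n$. The measure for $\bL$ can have infinite mass, as it does for normal factors and large $G$. The distribution \eqref{postV}--\eqref{postU} is always proper and does not involve $p$. Following \citet{ma2022}, we refer to it as the posterior of $\bV$ and $\bB\bL$ in either case, and we denote it by $P(\cdot\mid\bY)$.

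\section{Posterior consistency}

Let $\bb_1,\bb_2,\ldots\in\mathbb R^K$ be the true loading vectors, with $\bb_j$ vanishing beyond coordinate $k_j$. The first $G$ of them are the rows of $\bB_0$. The sample size $n=n_G\ge K$ is any deterministic sequence, possibly constant, and $\bOmega_0=\bOmega_{0,n}=\bL_0\bV_0$ is a deterministic $K\times n$ matrix of rank $K$. The data satisfy
\[
\bz_j=\bmu_j+\bxi_j,\qquad \bmu_j=\bOmega_0^T\bb_j/\sigma_j,\qquad \bxi_j=(\xi_{j1},\dots,\xi_{jn})^T,
\]
where $(\xi_{ji})_{j,i\ge1}$ is an array of independent standard normal variables. ``Almost surely'' refers to this array. Random true factors that are independent of the noise are covered by conditioning on them.

\subsection{A bound on the posterior density}

We measure the misfit of $\bV$ to the signal by
\[
D(\bV)=\sum_{j=1}^G\|(\bI_n-\bP_{k_j})\bmu_j\|^2,
\]
and the size of the noise by
\[
\Delta=\sqrt K\sum_{k=1}^K\|\bE_k\|_F,\qquad
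\bE_k=\sum_{j\in J_k}\big(\bz_j\bz_j^T-\bmu_j\bmu_j^T-\bI_n\big).
\]

\begin{lemma}\label{lem}
For every $G$, every $n\ge K$, every data matrix $\bY$ and every $\bV\in St(K,n)$,
\begin{equation}\label{bound}
\log\pi(\bV\mid\bY)\ \le\ -\tfrac12D(\bV)+\Delta+\sqrt n\,\|\bSigma^{-1/2}\bB_0\|_F\,\|\bOmega_0\|_F .
\end{equation}
\end{lemma}

Only the first term on the right depends on $\bV$. Under the conditions below, it is of order $-nG$ away from the truth, while the other two terms are $o(nG)$.

\subsection{Consistency of the factor matrix}

Let $d_k(\bV)^2=k-\tr(\bP_k\bP_{0,k})$. This is the sum of the squared sines of the canonical angles between the row spaces of $\bV_{1:k}$ and $(\bV_0)_{1:k}$. Expanding the squared norms gives
\begin{equation}\label{dist}
d_k(\bV)=\big\|(\bV_0)_{1:k}^{\perp}\bV_{1:k}^T\big\|_F
=\big\|(\bV_0)_{1:k}(\bI_n-\bP_k)\big\|_F
=\tfrac1{\sqrt2}\|\bP_k-\bP_{0,k}\|_F ,
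\end{equation}
where the rows of $(\bV_0)_{1:k}^{\perp}$ complete those of $(\bV_0)_{1:k}$ to an orthonormal basis. The first expression is the one used by \citet{ma2022}.

\begin{definition}\label{def}
Let $\bB_0^{(k)}$ be the submatrix of $\bB_0$ with rows in $J_k$ and columns $1,\dots,k$. The true parameters are regular at level $k$ if there are constants $0<c\le C<\infty$ such that
\begin{enumerate}[label=(\roman*)]
\item $\|\bb_j\|\le C$ and $c\le\sigma_j\le C$ for all $j$;
\item $\lambda_k(\bB_0^{(k)})\ge c\sqrt G$ for all large $G$;
\item the $K$ singular values of $\bOmega_0/\sqrt n$ lie in $[c,C]$ for all large $G$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
Suppose that the true parameters are regular at level $k$, and put $a=c^4/(2C^2)$. There are random variables $r_G$, tending to $0$ almost surely, such that for all large $G$ and all $\epsilon>0$,
\[
P\big(d_k(\bV)>\epsilon\mid\bY\big)\le\exp\{-nG(a\epsilon^2-r_G)\}.
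\]
In particular, almost surely, $d_k(\bV)\to0$ in posterior probability as $G\to\infty$.
\end{theorem}

Theorem~\ref{main} contains both results of \citet{ma2022}. Take $n$ constant, so that (iii) only asks $\bOmega_0$ to have linearly independent rows. In the basic model, their ``regular infinite loading matrix'' and their bounds on $\sigma_j$ give (i) and (ii) for $k=K$, and the conclusion is their Theorem~5.2. In the sparse model, their ``regular infinite loading pair'' and the same bounds give (i) and (ii) for every $k$, and the conclusion is their Theorem~5.3.

\subsection{Consistency of the loading matrix}

The density \eqref{postV} is unchanged by $\bV\mapsto\bR\bV$ for $\bR$ in a group $\mathcal O$. In the basic model we take $\mathcal O$ to be the $K\times K$ orthogonal matrices, and in the sparse model the diagonal sign matrices. The loadings are recovered up to this symmetry.

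\begin{theorem}\label{load}
Suppose that the true parameters are regular at level $K$ in the basic model, or at every level in the sparse model. Suppose also that $n=n_G\to\infty$ and $\bOmega_0\bOmega_0^T/n\to\bI_K$. Then there is a matrix $\bO=\bO(\bV)$, uniformly distributed on $\mathcal O$ under the posterior, such that almost surely, for every fixed $j$ and $\epsilon>0$,
\[
P\Big(\big\|(\bB\bL/\sqrt n-\bB_0\bO^T)_{j\cdot}\big\|>\epsilon\ \Big|\ \bY\Big)\to0\qquad\text{as }G\to\infty .
\]
\end{theorem}

In the $\sqrt n$-orthonormal factor model we have $\bB\bL/\sqrt n=\bB$, so the theorem gives entrywise consistency of the loading matrix itself. The condition on $\bOmega_0$ holds almost surely when its columns are the first $n$ terms of an independent $\mathcal N_K(\mathbf 0,\bI_K)$ sequence.

\section{Discussion}

Two features of the model keep the proof short. The exponent in \eqref{postV} is affine in the projections $\bP_k$, so the noise enters only through the $K$ matrices $\bE_k$. Also, the misfit of a perturbed factor matrix can be bounded by using the true loadings as regression coefficients. These coefficients already obey the sparsity pattern, which is why the sparse model needs no separate argument.

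The proof of Theorem~\ref{main} uses little about the true noise. It suffices that the $\bxi_j$ are independent, with mean zero, identity covariance, and $\E\|\bxi_j\|^8=O(n^4)$ uniformly in $j$. It also shows that $r_G=O_P(G^{-1/2})$, so $d_k$ contracts at least at the rate $G^{-1/4}$ for any sequence $n_G$. We do not claim that this rate is sharp. Like the original theorems, our results assume a flat slab and condition on $\bSigma$ and on the sparsity pattern.

\newpage
\appendix
\centerline{\Large\bf Appendix}

\section{Mathematical Proofs}

\subsection{Proof of Lemma~\ref{lem}}

\begin{proof}
Since $\|(\bI_n-\bP_k)\bz\|^2=\tr\{(\bI_n-\bP_k)\bz\bz^T\}$ and $\tr\bP_k=k$,
\[
\sum_{j=1}^G\|(\bI_n-\bP_{k_j})\bz_j\|^2
=D(\bV)-\sum_{k=1}^K\tr(\bP_k\bE_k)+\sum_{k=1}^K\big\{\tr\bE_k+(n-k)|J_k|\big\}.
\]
The last sum does not depend on $\bV$. The sum before it is at most $\Delta$ in absolute value, by the Cauchy--Schwarz inequality and $\|\bP_k\|_F=\sqrt k$. Applying this to \eqref{postV} and to its normalizing constant gives
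\begin{equation}\label{ratio}
\pi(\bV\mid\bY)\le e^{\Delta-D(\bV)/2}/Z,\qquad Z=\int e^{-D/2}\,dm_n .
\end{equation}

To bound $Z$, let $\bW$ be a $K\times n$ matrix of independent standard normal variables, so that $Z=\E\,e^{-D(\bV(\bW))/2}$. For $t>0$ put $\bW_t=\bW+t\bOmega_0$, which has rank $K$ with probability one. Translating the Gaussian integral and then applying Jensen's inequality, we obtain
\begin{align*}
Z&=\E\exp\Big\{-\tfrac12D(\bV(\bW_t))-t\tr(\bW\bOmega_0^T)-\tfrac12t^2\|\bOmega_0\|_F^2\Big\}\\
&\ge\exp\Big\{-\tfrac12\E D(\bV(\bW_t))-\tfrac12t^2\|\bOmega_0\|_F^2\Big\}.
\end{align*}
The $j$-th term of $D(\bV(\bW_t))$ is the squared distance from $\bmu_j$ to the span of the first $k_j$ rows of $\bW_t$. Because $\bb_j$ vanishes beyond coordinate $k_j$, this span contains
\[
\frac{\bW_t^T\bb_j}{t\sigma_j}=\bmu_j+\frac{\bW^T\bb_j}{t\sigma_j}.
\]
The term is therefore at most $\|\bW^T\bb_j\|^2/(t\sigma_j)^2$, whose mean is $n\|\bb_j\|^2/(t\sigma_j)^2$. Summing over $j$,
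\[
-\log Z\le\frac{n\|\bSigma^{-1/2}\bB_0\|_F^2}{2t^2}+\frac{t^2\|\bOmega_0\|_F^2}{2}.
\]
The infimum of the right side over $t>0$ is $\sqrt n\,\|\bSigma^{-1/2}\bB_0\|_F\|\bOmega_0\|_F$, and \eqref{bound} follows from \eqref{ratio}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Take $G$ large enough for (ii) and (iii) to hold. The matrix $\bL_{0,k}\bL_{0,k}^T$ is a principal submatrix of $\bOmega_0\bOmega_0^T$, so $\lambda_k(\bL_{0,k})\ge c\sqrt n$. Keeping only the terms of $D$ with $j\in J_k$ and using \eqref{dist},
\[
D(\bV)\ge C^{-2}\big\|\bB_0^{(k)}\bL_{0,k}(\bV_0)_{1:k}(\bI_n-\bP_k)\big\|_F^2\ge 2a\,nG\,d_k(\bV)^2 .
\]
Let $nG\,r_G$ be the sum of the last two terms in \eqref{bound}. On $\{d_k>\epsilon\}$ the posterior density is then at most $\exp\{-nG(a\epsilon^2-r_G)\}$. Since $m_n$ is a probability measure, the stated inequality follows.

It remains to show that $r_G\to0$. The last term in \eqref{bound} is $O(n\sqrt G)$ by (i) and (iii). For $\Delta$, note that $\bE_l=\sum_{j\in J_l}\bX_j$, where the matrices $\bX_j=\bz_j\bz_j^T-\E\bz_j\bz_j^T$ are independent and centered, and $\|\bX_j\|_F\le\|\bz_j\|^2+\E\|\bz_j\|^2$. As $\|\bmu_j\|\le C^2\sqrt n/c$ and $\E\|\bxi_j\|^8\le105n^4$, we have $\E\|\bX_j\|_F^4\le Mn^4$ for a constant $M=M(c,C)$. Thus, for each $l\le K$,
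\[
\E\|\bE_l\|_F^4=\sum_{j_1,\dots,j_4\in J_l}\E\big[\tr(\bX_{j_1}\bX_{j_2})\tr(\bX_{j_3}\bX_{j_4})\big]\le3G^2Mn^4 .
\]
Indeed, a term vanishes if some index occurs only once. At most $3G^2$ terms remain, and each is at most $Mn^4$ by the Cauchy--Schwarz and H\"older inequalities. The series $\sum_G\{\|\bE_l\|_F/(nG)\}^4$ therefore has finite mean, so its terms tend to $0$ almost surely. Hence $\Delta/(nG)\to0$ almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{load}}

\begin{proof}
We align $\bV$ with $\bV_0$ in the usual Procrustes manner, as do \citet{ma2022}. In the basic model, let $\bO$ be the orthogonal polar factor of $\bV\bV_0^T$, and let $s_1,\dots,s_K\in[0,1]$ be the singular values of $\bV\bV_0^T$. Then
\[
\|\bV-\bO\bV_0\|_F^2=2\sum_{k}(1-s_k)\le2\sum_k(1-s_k^2)=2d_K^2 .
\]
In the sparse model, let $\rho_k=(\bV\bV_0^T)_{kk}$ and $\bO=\mathrm{diag}(\operatorname{sign}\rho_k)$. Row $k$ of $\bV-\bO\bV_0$ has squared norm
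\[
2(1-|\rho_k|)\le2(1-\rho_k^2)=\|(\bP_k-\bP_{k-1})-(\bP_{0,k}-\bP_{0,k-1})\|_F^2\le4(d_k^2+d_{k-1}^2)
\]
by \eqref{dist}, where the terms indexed by $k-1$ are zero when $k=1$. In both models, Theorem~\ref{main} now shows that, almost surely, $\|\bV-\bO\bV_0\|_F\to0$ in posterior probability.

Outside an $m_n$-null set, $\bO$ is uniquely defined and satisfies $\bO(\bR\bV)=\bR\,\bO(\bV)$ for $\bR\in\mathcal O$. The posterior of $\bV$ is invariant under these maps, so $\bO$ is uniform on $\mathcal O$.

Fix $j$, and let $\bT$ be the projection of $\mathbb R^K$ onto its first $k_j$ coordinates. By \eqref{postU}, row $j$ of $\bB\bL$ can be represented as $\bT(\bV\bY_{j\cdot}+\sigma_j\bzeta)$, with $\bzeta\sim\mathcal N_K(\mathbf 0,\bI_K)$ independent of $(\bV,\bY)$. In both models $\bT\bO\bb_j=\bO\bb_j$, and so
\begin{equation}\label{three}
\Big\|\frac{(\bB\bL)_{j\cdot}}{\sqrt n}-\bO\bb_j\Big\|
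\le\|\bV-\bO\bV_0\|_F\frac{\|\bY_{j\cdot}\|}{\sqrt n}
+\Big\|\frac{\bV_0\bY_{j\cdot}}{\sqrt n}-\bb_j\Big\|
+\frac{\sigma_j\|\bzeta\|}{\sqrt n}.
\end{equation}
By the strong law for $\|\bxi_j\|^2/n$, the factor $\|\bY_{j\cdot}\|/\sqrt n$ is almost surely bounded. The first and third terms in \eqref{three} thus tend to $0$ in posterior probability. For the second term, write
\[
\bV_0\bY_{j\cdot}/\sqrt n=(\bL_0/\sqrt n)^T\bb_j+\sigma_j\bV_0\bxi_j/\sqrt n .
\]
The matrix $\bL_0/\sqrt n$ is the Cholesky factor of $\bOmega_0\bOmega_0^T/n$, so it tends to $\bI_K$. The vector $\bV_0\bxi_j\sim\mathcal N_K(\mathbf 0,\bI_K)$ depends on $G$ only through $n$. Summing over the distinct values of $n$ gives $\sum_n\E\|\bV_0\bxi_j\|^4/n^2<\infty$, so $\bV_0\bxi_j/\sqrt n\to\mathbf 0$ almost surely. The second term therefore tends to $0$ as well. Intersecting these events of probability one over all $j$ completes the proof.
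\end{proof}

\end{document}
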